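\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title[A short proof for the quasi-convex proximal point algorithm]
{A Short Convergence Proof of the Proximal Point Algorithm for
Quasi-convex Functions in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Khatibzadeh and Mohebbi states that in a Hadamard space the
proximal iterates of a continuous, weakly convex and quasi-convex function
with a minimum point $\Delta$-converge to a critical point. We give a short
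proof, which needs only lower semicontinuity. Criticality is read off from
the minimizing property of the asymptotic center, with no case distinction
and no passage through strong convergence. An example shows that the strong
convergence used in the original argument can fail.
\end{abstract}

\maketitle

\section{Introduction}

Quasi-convexity asks only that sublevel sets be convex, so it makes sense
wherever there are geodesics. A quasi-convex function may have critical
points that are not minimum points. The natural goal for a descent method is
therefore convergence to a critical point.

The proximal point algorithm goes back to Martinet \cite{mar} and Rockafellar
\cite{ro}. For convex functions it was carried over to Hadamard manifolds by
Ferreira and Oliveira \cite{fo} and to Hadamard spaces by Ba\v{c}\'ak
\cite{bac1}. Quasi-convex functions were treated by Goudou and Munier
\cite{gm} in Hilbert spaces and by Papa Quiroz and Oliveira \cite{pqo} on
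Hadamard manifolds. The main theorem of Khatibzadeh and Mohebbi
\cite[Theorem 3.4]{km} asserts $\Delta$-convergence to a critical point in
every Hadamard space, for continuous quasi-convex functions that are weakly
convex and attain their minimum. In the same spaces, Ohta \cite{oh} later
showed that the proximal iterates of a quasi-convex function are
self-contracted, and Pischke \cite{pi} obtained rates of convergence in the
strongly quasi-convex case.

The difficulty in the theorem is to show that the limit is critical when the
convergence is only weak. The argument of \cite{km}, the only one known to
us, follows \cite{gm} and has two cases. If the values tend to the minimum,
it applies weak lower semicontinuity and Opial's lemma. Otherwise it uses
continuity, quasi-linearization and a geodesic ray parallel to each step to
conclude that the steps are summable, so that the iterates converge strongly.
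That conclusion is valid in Hilbert spaces, but not in all Hadamard spaces.

Our aim is a proof that needs none of these tools. Let $m$ be the limit of
the values and $r$ the asymptotic radius of the iterates. Fej\'er
monotonicity shows that a point with value below $m$ is at distance at least
$r$ from every iterate. If the asymptotic center were not critical, a short
move from a lower point towards a late iterate would produce a point that
violates this bound. The Fej\'er monotonicity argument is known, and the
contribution of this note is the second step.

Section 2 recalls the definitions and the two standard facts on which the
proof rests. Section 3 contains the proof, followed by a comparison of
hypotheses and an example, neither of which is needed for it.

\section{Preliminaries and Basic Facts}

A Hadamard space is a complete CAT(0) space $(X,d)$. Two points $x,y\in X$
are joined by a unique geodesic segment $[x,y]$, and for $t\in[0,1]$ we write
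$(1-t)x\oplus ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$.
A set is convex if it contains the segment between any two of its points.

\begin{definition}
A function $f:X\to\,]-\infty,+\infty]$ is \emph{proper} if its domain
$D(f)=\{f<+\infty\}$ is nonempty, and \emph{lower semicontinuous} (lsc) if
its sublevel sets are closed. It is
\begin{enumerate}
\item[(i)] \emph{quasi-convex} if, for all $x,y\in X$ and $0<t<1$,
\[
f((1-t)x\oplus ty)\le\max\{f(x),f(y)\};
\]
\item[(ii)] \emph{$\alpha$-weakly convex}, where $\alpha>0$, if, for all
$x,y\in X$ and $0<t<1$,
\[
f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)+\alpha t(1-t)d^2(x,y);
\]
\item[(iii)] \emph{pseudo-convex} if, whenever $f(y)<f(x)$, there is
$\beta>0$ such that $f((1-t)x\oplus ty)\le f(x)-t\beta$ for all sufficiently
small $t>0$.
\end{enumerate}
A point $x\in D(f)$ is \emph{critical} if
\[
|\partial f|(x):=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)}=0.
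\]
\end{definition}

\begin{definition}
An \emph{asymptotic center} of a bounded sequence $\{x_n\}$ is a minimum
point of $z\mapsto\limsup_n d(x_n,z)$ on $X$. The sequence
\emph{$\Delta$-converges} to $x$, in the sense of Lim \cite{lim}, if $x$ is
the asymptotic center of each of its subsequences.
\end{definition}

\begin{proposition}[{\cite[Proposition 7]{dks}}]\label{center}
Every bounded sequence in a Hadamard space has exactly one asymptotic center.
\end{proposition}

\begin{proposition}[{\cite[Proposition II.2.4]{bh}}]\label{proj}
Let $L$ be a nonempty closed convex subset of a Hadamard space $X$. Every
$x\in X$ has a unique nearest point $P_Lx$ in $L$, and $d(P_Lx,z)\le d(x,z)$
for all $z\in L$.
\end{proposition}

\section{Proximal Point Algorithm}

From now on $X$ is a Hadamard space, and $f:X\to\,]-\infty,+\infty]$ is
proper, lsc and quasi-convex, with $\Argmin f\ne\varnothing$. A
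\emph{proximal sequence} with steps $\lambda_n>0$ is a sequence
$\{x_n\}_{n\ge0}$ such that
\begin{equation}\label{ppa}
f(x_{n+1})+\frac1{2\lambda_n}d^2(x_{n+1},x_n)
\le f(y)+\frac1{2\lambda_n}d^2(y,x_n)\qquad\text{for all }y\in X.
\end{equation}
If $f$ is $\alpha$-weakly convex and $\lambda_n\le\frac1{2\alpha}$, as in
\cite{km}, the right-hand side is convex, lsc and coercive in $y$, so such a
sequence exists for every $x_0$ (see \cite[Chapter 2]{bac2}). We use only the
inequality \eqref{ppa}.

The choice $y=x_n$ shows that $f(x_n)$ is nonincreasing. It is finite for
$n\ge1$ and bounded below by $\min f$. Put
\[
m:=\lim_n f(x_n),\qquad C:=\{z\in X:\ f(z)\le m\}\supset\Argmin f .
\]

The convergence in the following lemma is \cite[Theorem 3.6]{km}. We prove it
in full, using Ba\v{c}\'ak's observation that a proximal step is a projection
\cite[proof of Theorem 1.4]{bac1} and the usual reasoning for Fej\'er
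monotone sequences (compare \cite[Proposition 3.3]{bss}).

\begin{lemma}\label{fejer}
Every proximal sequence $\Delta$-converges to a point $\bar x\in C$. The
limit $r:=\lim_n d(x_n,\bar x)$ exists, and
\begin{equation}\label{far}
d(x_n,z)\ge r\qquad\text{for all }z\in C\text{ and all }n.
\end{equation}
\end{lemma}

\begin{proof}
The sets $L_n=\{f\le f(x_n)\}$ are closed and convex, and they decrease to
$C$. Taking $y\in L_{n+1}$ in \eqref{ppa} shows that
$x_{n+1}=P_{L_{n+1}}x_n$. By Proposition \ref{proj}, for each $z\in C$ the
distances $d(x_n,z)$ decrease to a limit $\varphi(z)$. In particular
$\{x_n\}$ is bounded. Let $\bar x$ be its asymptotic center.

Let $u$ be the asymptotic center of any subsequence, and fix $k$. For
$n\ge k$ we have $x_n\in L_k$, hence $d(x_n,P_{L_k}u)\le d(x_n,u)$. By
Proposition \ref{center}, $u=P_{L_k}u\in L_k$. Thus $u\in C$, and in
particular $\bar x\in C$. By the definition of $\bar x$,
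\[
d(x_n,z)\ge\varphi(z)\ge\varphi(\bar x)=r\qquad(z\in C),
\]
which is \eqref{far}. Finally, $\varphi(\bar x)\le\varphi(u)$ says that
$\bar x$ is also an asymptotic center of the subsequence, so $u=\bar x$.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be a proper, lsc, quasi-convex and $\alpha$-weakly convex function on
a Hadamard space, with $\Argmin f\ne\varnothing$. Every proximal sequence
with steps $\lambda_n\ge\bar\lambda>0$ is $\Delta$-convergent to a critical
point of $f$. If $f$ is pseudo-convex, the limit is a minimum point.
\end{theorem}

\begin{proof}
Take $\bar x$ and $r$ from Lemma \ref{fejer}, and let
$K=\max\{\alpha,1/(2\bar\lambda)\}$. We claim that
\begin{equation}\label{key}
m\le f(y)+Kd^2(y,\bar x)\qquad\text{for all }y\in X.
\end{equation}
Suppose that this fails for some $y$. Choose $b>a>d(y,\bar x)$ with
$f(y)+Kb^2<m$. By \eqref{ppa},
\[
m\le f(x_{n+1})\le f(y)+Kd^2(y,x_n),
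\]
so $d(y,x_n)>b$. Let $z_n$ and $w_n$ be the points of $[y,x_n]$ at distances
$a$ and $b$ from $y$. Since $f(y)<m\le f(x_n)$, quasi-convexity gives
$f(w_n)\le f(x_n)$. Weak convexity on $[y,w_n]$, with $t=a/b$, then gives
\[
f(z_n)\le(1-t)\bigl(f(y)+Kb^2\bigr)+tf(x_n).
\]
The right-hand side tends to a number less than $m$. So for large $n$ we have
$z_n\in C$, and by \eqref{far}
\[
r\le d(x_n,z_n)=d(x_n,y)-a\le d(x_n,\bar x)+d(\bar x,y)-a .
\]
Letting $n\to\infty$ gives $a\le d(\bar x,y)$, a contradiction. This proves
\eqref{key}.

As $f(\bar x)\le m$, we obtain $f(\bar x)-f(y)\le Kd^2(y,\bar x)$ for all
$y$, and hence $|\partial f|(\bar x)=0$. If $f$ is pseudo-convex and
$f(y)<f(\bar x)$ for some $y$, then for some $\beta>0$ and all small $t>0$,
\[
t\beta\le f(\bar x)-f((1-t)\bar x\oplus ty)\le Kt^2d^2(\bar x,y),
\]
which is impossible.
\end{proof}

\begin{remark}
In \cite[Theorem 3.4]{km} the steps also satisfy
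$\lambda_n\le\frac1{2\alpha}$, and $f$ is continuous in $D(f)$. Lower
semicontinuity is used in the proof there, and it follows from this
continuity when $D(f)$ is closed, in particular when $f$ is real-valued. For
other domains it has to be read as part of the hypothesis. Indeed, on
$\mathbb R^2$ let $f(p,q)=q^2$ if $p+q>0$ and $f(p,q)=+\infty$ otherwise.
Then $x_n=(0,2^{-n})$ satisfies \eqref{ppa} with $\lambda_n=\frac12$, and its
limit lies outside $D(f)$.

Nothing else can go wrong if one assumes only continuity in $D(f)$. With
$L_n$ replaced by its closure and $C$ by $\bigcap_n\overline{L_n}$, the
proofs above still give $\Delta$-convergence and \eqref{key}. If
$\bar x\in D(f)$, continuity gives $f(\bar x)\le m$, and the conclusions
follow as before.
\end{remark}

We finish by showing that $m>\min f$ does not force strong convergence, even
for real-valued continuous $f$. The idea of an orbit that turns forever while
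losing little radius is borrowed from the Hilbert space counterexamples of
Baillon \cite{bai}, G\"uler \cite{gu} and Hundal \cite{hu}.

\begin{example}
Let $Y$ be the Euclidean cone over a half-line. Its points are pairs
$(\rho,\theta)$ with $\rho,\theta\ge0$, those with $\rho=0$ being identified
to one point $o$, and
\[
d^2\bigl((\rho,\theta),(\sigma,\eta)\bigr)
=\rho^2+\sigma^2-2\rho\sigma\cos\min\{\pi,|\theta-\eta|\}.
\]
Attach the interval $I=[0,1]$ to $Y$ by identifying $0$ with $o$. The result
$X$ is a Hadamard space \cite[Theorems II.3.14 and II.11.1]{bh}. The function
$g(\theta)=\exp(-e^\theta)$ is positive, decreasing and convex for
$\theta\ge0$. Define a continuous function on $X$ by
\[
f(\rho,\theta)=\rho g(\theta)\ \text{ on }Y,\qquad f(s)=-s^2\ \text{ on }I.
\]
Away from $o$ the cone is flat, and the Hessian of $f$ has eigenvalues $0$
and $(g+g'')/\rho>0$. Along a geodesic of $Y$ through $o$, the function $f$
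is nonnegative, vanishes at $o$ and is affine on either side. So $f$ is
convex on $Y$. Along any other geodesic, with a suitable arclength parameter
$\tau$, it equals $-\tau^2$ for $\tau\le0$ and $c\tau$ for $\tau\ge0$, where
$c>0$. Hence $f$ is quasi-convex and $1$-weakly convex, and $\min f=-1$.

Take $\lambda_n=\frac14$ and $x_0=(1,1)$. We show by induction that
$x_n=(\rho_n,\theta_n)$ with $\frac12\le\rho_n\le1$ and $\theta_n\ge1$. The
point $x_{n+1}$ minimizes $F=f+2d^2(\cdot,x_n)$. On $I$, and wherever
$|\theta-\theta_n|\ge\frac\pi2$, we have $F\ge2\rho_n^2\ge\rho_n>F(x_n)$.
Since $g$ is decreasing, it follows that $x_{n+1}\in Y\setminus\{o\}$ and
that $\delta_n:=\theta_{n+1}-\theta_n$ satisfies $0\le\delta_n<\frac\pi2$.
Both partial derivatives of $F$ vanish at $x_{n+1}$, so
\[
\rho_{n+1}=\rho_n\cos\delta_n-\tfrac14g(\theta_{n+1}),\qquad
\rho_n\sin\delta_n=\tfrac14|g'(\theta_{n+1})|.
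\]
Using $g=e^{-\theta}|g'|$ and $1-\cos\delta_n\le\delta_n\sin\delta_n$, we get
\[
0\le\rho_n-\rho_{n+1}
\le\delta_n\bigl(\tfrac14|g'(\theta_{n+1})|+e^{-\theta_{n+1}}\bigr)
\le\int_{\theta_n}^{\theta_{n+1}}
\bigl(\tfrac14|g'(\theta)|+e^{-\theta}\bigr)\,d\theta .
\]
Summing gives $1-\rho_{n+1}\le\frac14e^{-e}+e^{-1}<\frac12$, which completes
the induction. Moreover $\delta_n\ge\frac14|g'(\theta_{n+1})|$ forces
$\theta_n\to\infty$. Thus $f(x_n)\to0>\min f$, and $\{x_n\}$
$\Delta$-converges to $o$ while staying at distance at least $\frac12$ from
it.

The iterates do not change if $-s^2$ is replaced on $I$ by $0$ or by $-s$.
With $0$, the function is convex and $\Argmin f=I$ has nonempty interior, so
the strong convergence stated in \cite[Corollary 3.5]{km} can fail. With
$-s$, the function is continuous and quasi-convex but $|\partial f|(o)=1$, so
weak convexity cannot be omitted from Theorem \ref{main}.
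\end{example}

\end{document}
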